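\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Vtab}{V_{\mathrm{tab}}}

\begin{document}
\title{Logarithmic Regret for Partially Observable Contextual\\ Multi-Armed Bandits with Arbitrary Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partially observable contextual bandits admit logarithmic regret when contexts are Gaussian and rewards are linear, because the expected reward is then linear in the observation. Without a correct reward model, the standard guarantee against the best linear decision rule is of order $\sqrt T$. We show that no reward model is needed. Let the arms be independent and identically distributed, with sub-Gaussian contexts seen through a $d$-dimensional linear sensor with Gaussian noise. The context distribution and the sensor are unknown, and the rewards are arbitrary subject to a moment bound. If some linear rule beats random choice by a fixed amount, then for any fixed number of arms the minimax regret against the best linear rule is $\Theta(d\log(1+T/d))$. A polynomial-time policy attains this bound up to an additive polynomial in $d$. In contrast, linear Thompson Sampling can incur regret $\Omega(\sqrt T)$ under the same assumptions, whatever its prior. So can every policy if the arms are dependent.
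\end{abstract}

\section{Introduction}

Contextual multi-armed bandits describe repeated choices among options that come with feature vectors. They are used in news recommendation~\cite{li} and mobile health~\cite{tewari}. A common practice is to score the options by a linear function of their features and take the highest score. The features are usually noisy measurements, and the true reward is rarely linear in them. It is therefore natural to ask how fast one can match the best linear score when nothing else about the problem is linear.

The literature on logarithmic regret mostly starts from a correct reward model. For linear rewards, margin and diversity conditions give (poly)logarithmic regret~\cite{gz,bbk,kimoh}, while misspecification can make the regret of linear methods grow linearly~\cite{ghosh}. Single-index models allow an unknown link function. For independent arms with a known density and a monotone link, Kang et al.~\cite{kang} obtain regret $\widetilde O(\sqrt T)$. Ma and Cai~\cite{macai} study nonparametric single-index bandits through rank correlation.

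The agnostic approach drops the reward model and competes with a class of policies, at a regret of order $\sqrt T$~\cite{auer,agarwal}. Faster rates were obtained by Zenati et al.~\cite{zenati} and by Girard et al.~\cite{girard}, who prove regret $O(\log^2T)$ for parametric classes. These results assume that the variance of importance ratios is controlled by the excess risk. That assumption rules out different policies of nearly optimal value, and it does not apply to deterministic scoring rules, which do not overlap.

Partial observation makes the question unavoidable, since even a linear function of the context generally has a nonlinear conditional mean given the observation. Gaussian contexts are an exception, and for them Park and Faradonbeh~\cite{pf21} give the regret bound $O(d\sqrt{\log N}\log T)$ for Thompson Sampling with $N$ arms. They leave an unknown sensing matrix open. Their sequel~\cite{pf24} allows one, but still requires linear conditional mean rewards. Yun et al.~\cite{yun} pose the problem of competing with the best linear rule under noisy features. They prove regret of order $T^{2/3}$ for Gaussian features, and for other distributions they propose a gradient method that is evaluated by experiments.

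We prove that the rate $d\log T$ holds for all sub-Gaussian contexts and arbitrary rewards, with a constant that depends on the number of arms but not on $d$. The rate is optimal, and polynomial running time costs only an additive term independent of $T$. We do not assume a margin condition, a unique best rule, or curvature at the optimum. Instead we prove a dichotomy: either a simple rule based on two linear scores beats every linear rule by a constant, or gradient ascent over linear rules contracts to the optimum. We also show that the gradient can be estimated at the parametric rate without exploration, since the competing arms randomize the selection.

Several ingredients have precedents. For two arms, the value of a linear rule is a rank objective of the kind studied in~\cite{han,cs}, and the reduced variance of such U-statistics underlies fast rates for ranking under low-noise conditions~\cite{clv}. The law of the selected arm is used in~\cite{pf21,kang}. That leaving the reference class can improve the rate is known from aggregation under square loss~\cite{audibert}. Our polynomial-time search combines polynomial approximation as in~\cite{kkms} with a distance penalty as in~\cite{co}.

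Section~\ref{sec:2} states the problem and Section~\ref{sec:3} describes the algorithm. Section~\ref{sec:4} contains the upper bounds, Section~\ref{sec:5} gives examples that yield lower bounds, and Section~\ref{sec:6} concludes. The lemmas are proved in the Appendix.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|X\|_p=(\E|X|^p)^{1/p}$, and $\overrightarrow{u}=u/\|u\|$. The standard normal density and distribution function are $\phi$ and $\Phi$. Unless stated otherwise, $C$ and $c$ are positive constants that may change between lines and depend only on the parameters $N,\kappa,\gamma$ introduced below.

\section{Problem statement}\label{sec:2}

There are $N\ge2$ arms. At time $t$, arm $i$ has an unobserved context $x_i(t)$, a reward $r_i(t)$, and an output
\[
y_i(t)=Ax_i(t)+\varepsilon_{y_i}(t)\in\R^d,\qquad d\ge2,
\]
where $\varepsilon_{y_i}(t)\sim N(0,\Sigma_y)$ is independent of the context. The policy sees all outputs, selects an arm $a(t)$, and observes only $r_{a(t)}(t)$. The pairs $(y_i(t),r_i(t))$ are independent copies, over $i$ and $t$, of a pair $(y,r)$ with unknown law $P$. The matrix $A$ may have any shape and rank. The reward may depend on the context and on the output in any way.

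A \emph{rule} $\pi$ maps the $N$ outputs to the simplex $\mathcal S$ of distributions over arms. Its value is $V(\pi)=\E\sum_i\pi_ir_i$. The \emph{linear rule} $\theta\ne0$ selects $\argmax_i\theta^\top y_i$, and has value $V(\theta)$. Let $V_*=\max_\theta V(\theta)$, and define
\[
\Reg(T)=TV_*-\E\sum_{t=1}^Tr_{a(t)}(t).
\]
If $\E[r|y]$ is a nondecreasing function of a linear score, then $V_*$ is the largest value of any rule. In particular, in the Gaussian model this is the regret of~\cite{pf21}.

We assume the following for some $\kappa,\gamma>0$.
\begin{itemize}
\item[(A1)] $y=w+\xi$, where $\xi\sim N(0,I_d)$ is independent of $w$, and $\E\exp((v^\top w)^2/\kappa^2)\le2$ for all unit vectors $v$.
\item[(A2)] $\E r^4\le1$.
\item[(A3)] $V_*-\E r\ge\gamma$.
\end{itemize}
After rescaling the outputs, (A1) holds for any sub-Gaussian context and any positive definite $\Sigma_y$. Condition (A2) fixes the scale of the rewards, and gives $|V(\pi)|\le N$. Condition (A3) says that some linear rule is better than a random arm. Corollary~\ref{cor} also covers the instances where no linear rule is.

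\section{Reinforcement Learning Algorithm}\label{sec:3}

The algorithm compares gradient ascent over linear rules with one nonlinear challenger, and then follows the winner. Its constants $\tau,\beta,\nu,\lambda,\bar m,K$ depend only on $N,\kappa,\gamma$, and are fixed in Section~\ref{sec:4}.

We begin with the gradient. Let $U_\theta(y)=\PP(\theta^\top y'<\theta^\top y\,|\,y)$ for an independent output $y'$. The pair selected by the rule $\theta$ has law $NU_\theta(y)^{N-1}dP$, so
\begin{equation}\label{eq:V}
V(\theta)=N\,\E\big[r\,U_\theta(y)^{N-1}\big].
\end{equation}
Thus ranks can serve as importance weights. A \emph{batch} of size $m$ plays $\theta$ for $3m$ rounds. Let $n_l(\theta',y)$ count the rounds $s$ in the second third of the batch with $\theta'^\top y_l(s)<\theta'^\top y$. Let $n_l'(\theta',y)$ be the same count in the last third. With $(y^j,r^j)_{j\le m}$ the selected pairs of the first third, and $e_i$ the coordinate vectors, set
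\begin{equation}\label{eq:G}
\widehat V(\theta')=\frac1m\sum_{j=1}^mr^j\prod_{l=2}^N\frac{n_l(\theta',y^j)/m}{(1+n_l'(\theta,y^j))/(m+1)},
\qquad
\widehat G_i=\sqrt m\left(\widehat V\Big(\theta+\frac{e_i}{\sqrt m}\Big)-\widehat V(\theta)\right).
\end{equation}

Let $\widehat b$ be an estimate of $b=\mathrm{Cov}(y,r)$. Let $\theta_0=\widehat b/\|\widehat b\|$, or any unit vector if $\widehat b=0$, and define the convex set
\[
\Theta=\{\theta:\ \theta^\top\theta_0=1,\ \|\theta\|\le1/\beta\}.
\]
The \emph{ascent} starts at $\theta_0$. For $k=0,1,\dots$, it plays a batch of size $m_k$ with $\theta_k$, computes $\widehat G$, and updates
\begin{equation}\label{eq:ascent}
\theta_{k+1}=\mathrm{Proj}_\Theta(\theta_k+\nu\widehat G),\qquad m_k=\lceil\bar md\lambda^{-k}\rceil.
\end{equation}

Next we describe the rules that the challenger must match. With $1/\tau$ an integer, divide $[-1/\tau,1/\tau)^2$ into squares of side $\tau$. These squares and the remainder of the plane are the \emph{cells}. A \emph{table rule} consists of a matrix $B\in\R^{2\times d}$ with orthonormal rows and an ordering of the cells. It selects the arm whose $By_i$ lies in the highest cell, breaking ties by index. Let $\Vtab$ be the supremum of the values of table rules.

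Finally, coarse estimates are obtained from \emph{random rounds}, in which the arm $a$ is uniform. We use the median of means~\cite{hs}: if $\E\|X-\E X\|^2\le\sigma^2$ and $L\ge1$, then $O(L(1+\sigma^2/\epsilon^2))$ copies of $X$ give, in polynomial time, an estimate within $\epsilon$ of $\E X$ with probability at least $1-e^{-L}$. It has two uses here.
\begin{itemize}
\item The statistic $Nr_a\pi_a$ has mean $V(\pi)$ and second moment at most $N^2$. So $C(L+\log M)$ random rounds estimate the values of $M$ rules to a constant accuracy, with failure probability $e^{-L}$.
\item For another arm $a'$, the statistic $r_a(y_a-y_{a'})$ has mean $b$ and second moment at most $Cd$. So $CdL$ random rounds give $\|\widehat b-b\|\le\beta$, with failure probability $e^{-L}$.
\end{itemize}

\begin{algorithm}[h]
\caption{: Rank ascent with a challenger}\label{alg}
\begin{algorithmic}[1]
\State Set $L=\lceil\log(2+T/d)\rceil$ and $\epsilon=\tau/4$. Steps 2, 3 and 5 each have failure probability at most $e^{-L}$.
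\State Estimate $b$ within $\beta$, and form $\theta_0$ and $\Theta$.
\State Find a rule $\widehat\pi$ with $V(\widehat\pi)\ge\Vtab-\epsilon$ by Lemma~\ref{lem:search}(a).
\State Run the ascent $L$ times, each for $K$ batches. Call the final iterates $\theta^{(1)},\dots,\theta^{(L)}$.
\State Compute estimates $\widetilde V$ of the values of $\widehat\pi,\theta^{(1)},\dots,\theta^{(L)}$, each within $\epsilon/2$.
\State If $\widetilde V(\widehat\pi)\ge\max_j\widetilde V(\theta^{(j)})+2\epsilon$, play $\widehat\pi$ until time $T$. Otherwise run a new ascent until time $T$.
\end{algorithmic}
\end{algorithm}

\section{Analysis of Algorithm~\ref{alg}}\label{sec:4}

We first show that the ascent learns the best linear rule whenever table rules offer no clear gain. We then bound the regret. The first two lemmas need only (A1) and (A2).

\begin{lemma}\label{lem:smooth}
$V$ is twice continuously differentiable on $\R^d\setminus\{0\}$. There is $H=H(N,\kappa)$ such that $\|\nabla V(\theta)\|\le H$ and $\|\nabla^2V(\theta)\|\le H$ whenever $\|\theta\|\ge1/2$.
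\end{lemma}

\begin{lemma}\label{lem:grad}
There is $\bar m=\bar m(N,\kappa)$ such that, for $\|\theta\|\ge1$ and $m\ge\bar m$, the estimate in \eqref{eq:G} satisfies $\E\|\widehat G-\nabla V(\theta)\|^2\le Cd/m$.
\end{lemma}

Call $P$ \emph{regular} if $\Vtab\le V_*+\tau$. The next lemma is the dichotomy.

\begin{lemma}\label{lem:dich}
There are $\tau,\beta,c_0\in(0,1)$, depending only on $N,\kappa,\gamma$, with the following property. If $P$ is regular and satisfies (A1)--(A3), and $\|\widehat b-b\|\le\beta$, then $\Theta$ contains a maximizer $\theta_*$ of $V$, and
\[
\nabla V(\theta)^\top(\theta_*-\theta)\ge c_0\|\theta-\theta_*\|^2\qquad\text{for all }\theta\in\Theta.
\]
\end{lemma}

The reason is as follows. If no table rule gains much, then in every plane through $\theta_*$ the reward is close, after local averaging, to a monotone function of $\theta_*^\top y$. By (A3) this function increases somewhere. Independent arms compete at every level of the score, including the levels where it increases, and this gives curvature. The averaging error is small in the \emph{second derivative} of $V$. So a test of constant accuracy certifies curvature at all scales.

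Enlarge $H$ so that $H\ge2c_0$, and set $\nu=c_0/H^2$ and $\lambda=(1-c_0^2/H^2)^{1/2}$.

\begin{theorem}\label{thm:learn}
Under the hypotheses of Lemma~\ref{lem:dich}, conditionally on $\widehat b$, the iterates \eqref{eq:ascent} satisfy
\[
\E\|\theta_k-\theta_*\|^2\le\frac{Cd}{m_k},\qquad \E\,[V_*-V(\theta_k)]\le\frac{Cd}{m_k}.
\]
\end{theorem}

\begin{proof}
All points of $\Theta$ have norm at least one, and $\nabla V(\theta_*)=0$. By Lemma~\ref{lem:smooth}, on $\Theta$ we have $\|\nabla V(\theta)\|\le H\|\theta-\theta_*\|$ and $V_*-V(\theta)\le H\|\theta-\theta_*\|^2/2$. Lemma~\ref{lem:dich} then gives
\[
\|\theta+\nu\nabla V(\theta)-\theta_*\|^2\le(1-2\nu c_0+\nu^2H^2)\|\theta-\theta_*\|^2=\lambda^2\|\theta-\theta_*\|^2.
\]
Let $\Delta_k^2=\E\|\theta_k-\theta_*\|^2$. Projection does not increase the distance to $\theta_*$, so Lemma~\ref{lem:grad} yields $\Delta_{k+1}\le\lambda\Delta_k+C\lambda^{k/2}$. Since $\Delta_0\le2/\beta$ and $\lambda<1$, the sequence $\lambda^{-k/2}\Delta_k$ is bounded by a constant. Both claims follow from $\lambda^k\le Cd/m_k$.
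\end{proof}

Choose the constant $K$ so that the second bound is at most $\epsilon/e$ at $k=K$. We can now state the main result.

\begin{theorem}\label{thm:main}
For all $d\ge2$, all $T\ge1$, and every $P$ satisfying (A1)--(A3), Algorithm~\ref{alg} has
\[
\Reg(T)\le C\,d\log(1+T/d),
\]
where $C$ depends only on $N,\kappa,\gamma$.
\end{theorem}

It may help to see why the usual obstacle disappears. Agnostic lower bounds use two different rules whose values differ by $T^{-1/2}$, so that no policy can tell which is better. Such pairs exist here too. But by Lemma~\ref{lem:dich}, if two well-separated linear rules are nearly optimal, then a table rule beats both by a constant. The policy never has to tell them apart.

\begin{proof}
Let $\pi_t$ be the rule used at time $t$. We bound $\sum_{t\le T}\E(V_*-V(\pi_t))_+$, which is at least the regret. Each term is at most $2N$. This settles the case $T<d$, so assume $T\ge d$. Then $L\le C\log(1+T/d)$.

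Steps 2--5 take at most $CdL$ rounds. Let $\mathcal E$ be the event that Steps 2, 3 and 5 succeed and that, if $P$ is regular,
\begin{equation}\label{eq:pilot}
\max_jV(\theta^{(j)})\ge V_*-\epsilon.
\end{equation}
If $P$ is regular and Step 2 succeeds, then by Markov's inequality each run in Step 4 ends below $V_*-\epsilon$ with probability at most $1/e$. The runs are independent given $\widehat b$. Hence $\PP(\mathcal E^c)\le4e^{-L}\le4d/T$, and $\mathcal E^c$ contributes at most $Cd$.

Suppose that $\mathcal E$ holds and Step 6 chooses $\widehat\pi$. Then $V(\widehat\pi)\ge\max_jV(\theta^{(j)})+\epsilon$. If $P$ is regular, \eqref{eq:pilot} gives $V(\widehat\pi)\ge V_*$. If it is not, then $V(\widehat\pi)\ge\Vtab-\epsilon>V_*$. In both cases the remaining rounds contribute nothing.

Suppose that $\mathcal E$ holds and Step 6 chooses the ascent. Then
\[
\Vtab\le V(\widehat\pi)+\epsilon\le\max_jV(\theta^{(j)})+4\epsilon\le V_*+\tau,
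\]
so $P$ is regular. The new ascent uses fresh data, and Theorem~\ref{thm:learn} applies conditionally on the past. Batch $k$ contributes at most $3m_k\cdot Cd/m_k\le Cd$. At most $CL$ batches start by time $T$, which completes the proof.
\end{proof}

Only Step 3 is computationally demanding. It can be carried out in two ways.

\begin{lemma}\label{lem:search}
With probability at least $1-e^{-L}$, a rule $\widehat\pi$ with $V(\widehat\pi)\ge\Vtab-\epsilon$ can be found
(a) from $C(d+L)$ random rounds with $e^{Cd}L^C$ arithmetic operations, or
(b) from $d^CL$ random rounds with $(dL)^C$ operations.
In both cases, evaluating $\widehat\pi$ takes at most $d^C$ operations.
\end{lemma}

\begin{theorem}\label{thm:poly}
Under (A1)--(A3), a policy using at most $(dT)^C$ arithmetic operations has
\[
\Reg(T)\le C\,d\log(1+T/d)+d^C.
\]
\end{theorem}

\begin{proof}
If $L\ge d$, run Algorithm~\ref{alg} unchanged, and note that $e^{Cd}\le e^{CL}$ is polynomial in $T$. If $L<d$, use Lemma~\ref{lem:search}(b) in Step 3, which takes at most $d^{C+1}$ rounds. The proof of Theorem~\ref{thm:main} uses nothing about $\widehat\pi$ except its value. All other steps consist of counting, medians of means, and projections onto a ball in a hyperplane.
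\end{proof}

Thus the average regret falls below any level $\delta$ in time polynomial in $d$ and $1/\delta$. For comparison, agnostic learning of halfspaces under Gaussian marginals admits no such algorithm, assuming subexponential hardness of Learning with Errors~\cite{dkr}.

Neither $\gamma$ nor $T$ has to be known for the bound of Theorem~\ref{thm:main}.

\begin{cor}\label{cor}
Given $d,N,\kappa$, there is one policy with $\Reg(T)\le Cd\log(1+T/d)$ for all $T$ and every $P$ satisfying (A1) and (A2). Here $C$ depends only on $N$, $\kappa$ and, when it is positive, $V_*-\E r$.
\end{cor}

\section{Analytical Illustrations}\label{sec:5}

Four examples with standard Gaussian outputs mark the limits of Theorem~\ref{thm:main}. Call a policy \emph{proper} if at each time it plays a linear rule chosen before the current outputs are seen. This covers greedy least squares, the algorithm of~\cite{pf21}, and linear Thompson Sampling with any prior or variance inflation.

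\begin{theorem}\label{thm:lower}
Let $d\ge2$, $\kappa>0$ and $\gamma\le1/48$.

(a) For every policy and every $T$, some $P$ satisfying (A1)--(A3) gives $\Reg(T)\ge c\,d\log(1+T/d)$.

\noindent Moreover, the worst-case regret under (A1)--(A3) is at least $\sqrt{T/N}/192$ in each of the following cases:

(b) $N\ge3$ and the policy is proper;

(c) $N=2$ and the two pairs $(y_i,r_i)$ in a round are only required to be exchangeable;

(d) $T\le4^{N-5}/N$.
\end{theorem}

By (a), the minimax regret is $\Theta(d\log(1+T/d))$. By (b) and (c), neither the use of nonlinear rules nor the independence of the arms can be dropped. By (d), the constant in Theorem~\ref{thm:main} must grow exponentially with $N$. So the factor $\sqrt{\log N}$ of the Gaussian linear model does not extend to arbitrary rewards.

\begin{proof}
In all examples $y\sim N(0,I_d)$ and $r=(g+\zeta)/6$, where $g$ is specified below and $\zeta$ is an independent standard normal variable. Then (A1) holds with $w=0$, and (A2) follows from Minkowski's inequality. We reveal all past rewards to the policy, which can only help it.

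Let $c_N$ and $k_N$ be the first two moments of the maximum of $N$ standard normal variables. As in~\cite{pf21}, the output selected by a unit vector $\theta$ has mean $c_N\theta$ and second moment $I_d+(k_N-1)\theta\theta^\top$, because its component orthogonal to $\theta$ remains standard normal. We have $c_N\ge c_2=\pi^{-1/2}$. Also $k_N=\int_0^\infty2x(1-\Phi(x)^N+\Phi(-x)^N)\,dx$ is nondecreasing in $N$, and $k_3=1+\sqrt3/(2\pi)>5/4$.

(a) Take $g=\mu^\top y$ with $\mu=((1-\|u\|^2)^{1/2},u)$. Let the $d-1$ coordinates of $u$ be independent, with density $2\sqrt d\cos^2(\pi\sqrt d\,s)$ on $|s|\le1/(2\sqrt d)$. Then $V_*-\E r=c_N/6$. If $\bar\mu_t$ is the posterior mean before round $t$, the Bayes regret of that round is at least
\[
\frac{c_N}6\,\E(1-\|\bar\mu_t\|)\ge\frac{c_N}{12}\,\E(1-\|\bar\mu_t\|^2)=\frac{c_N}{12}\,\E\|\mu-\bar\mu_t\|^2.
\]
The van Trees inequality~\cite{gl} bounds the Bayes squared error of a scalar parameter from below by the inverse of the sum of the prior and expected data Fisher informations. For $u_j$, given the other coordinates, these are $4\pi^2d$ and at most $2Nt$. So $\E\|\mu-\bar\mu_t\|^2\ge(d-1)/(4\pi^2d+2Nt)$. Summing over $t$ proves (a).

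In the other examples, $g=g_0+\sigma\eta g_1$, where $\sigma$ is a uniform sign, $\E g_1^2\le1$, and $\eta=1/(4\sqrt{NT})$. The two laws of the data have relative entropy at most $2\eta^2NT=1/8$. If $\bar\sigma_t$ is the posterior mean of $\sigma$, then $\E|\bar\sigma_t|$ is the total variation distance between the two laws of the past. Pinsker's inequality gives $\E|\bar\sigma_t|\le1/4$. It suffices to show that each round has Bayes regret at least $\eta/48$.

(b) Let $z$ be the first coordinate of $y$, and $g=z^2-1+\sigma\eta z$. A unit vector $\theta$ with first coordinate $s$ has $6V(\theta)=(k_N-1)s^2+\sigma\eta c_Ns$. So $6V_*=k_N-1+\eta c_N$ and $\E r=0$, which gives (A3). A proper policy loses at least $\eta c_N(1-1/4)/6\ge\eta/48$ per round.

(c) Let $z_1,z_2$ be the first two coordinates of $y_1-y_2$. For arm 1, let $g=\mathrm{sign}(z_1)$ if $|z_1|>|z_2|$, and $g=\sigma\eta\,\mathrm{sign}(z_2)$ otherwise. Arm 2 has the opposite value. The rule $(1,\sigma,0,\dots,0)$ always selects the better arm, so $V_*=(1+\eta)/12$ and $\E r=0$. Every policy earns at most $(1+\eta/4)/12$ per round.

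(d) Let $z_1,z_2$ be the first two coordinates of $y$, and $g=-\one\{z_1<-|z_2|\}+\sigma\eta z_2$. The rule $(1,\sigma,0,\dots,0)$ selects a point with $z_1<-|z_2|$ only if all $N$ scores are negative. So $6V_*\ge\eta c_N/\sqrt2-2^{-N}$, while $6\E r=-1/4$. The condition on $T$ means $2^{-N}\le\eta/8$, so (A3) holds. Every policy earns at most $\eta c_N/24$ per round. Since $c_N(1/\sqrt2-1/4)\ge1/4$, it loses at least $(\eta/4-\eta/8)/6$.
\end{proof}

\section{Concluding remarks}\label{sec:6}

For partially observable contextual bandits with independent and identically distributed arms, we determined the minimax dependence on dimension and time of the regret against the best linear rule. It is the same for arbitrary rewards as for the Gaussian linear model. Logarithmic regret is attainable in polynomial time, but in general not by sampling a linear score.

The constants are large, and we have not optimized their dependence on $N$, $\kappa$ or $\gamma$. It would be useful to find a condition slightly stronger than (A3) that gives polynomial dependence on $N$. Other open directions are arms that share a user context, and contexts that evolve over time.

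\begin{thebibliography}{99}\small
\bibitem{li} L. Li, W. Chu, J. Langford, and R. Schapire, ``A contextual-bandit approach to personalized news article recommendation,'' \emph{WWW}, 2010.
\bibitem{tewari} A. Tewari and S. Murphy, ``From ads to interventions: Contextual bandits in mobile health,'' in \emph{Mobile Health}, Springer, 2017.
\bibitem{gz} A. Goldenshluger and A. Zeevi, ``A linear response bandit problem,'' \emph{Stochastic Systems}, 2013.
\bibitem{bbk} H. Bastani, M. Bayati, and K. Khosravi, ``Mostly exploration-free algorithms for contextual bandits,'' \emph{Management Science}, 2021.
\bibitem{kimoh} S.-J. Kim and M. Oh, ``Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit,'' \emph{NeurIPS}, 2024.
\bibitem{ghosh} A. Ghosh, S. R. Chowdhury, and A. Gopalan, ``Misspecified linear bandits,'' \emph{AAAI}, 2017.
\bibitem{kang} Y. Kang, M. Liu, B. Yi, J. Lyu, Z. Zhang, D. Zhou, and Y. Li, ``Single index bandits: Generalized linear contextual bandits with unknown reward functions,'' arXiv:2506.12751.
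\bibitem{macai} W. Ma and T. T. Cai, ``Nonparametric bandits with single-index rewards: Optimality and adaptivity,'' arXiv:2512.24669.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Computing}, 2002.
\bibitem{agarwal} A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire, ``Taming the monster: A fast and simple algorithm for contextual bandits,'' \emph{ICML}, 2014.
\bibitem{zenati} H. Zenati, E. Diemert, M. Martin, J. Mairal, and P. Gaillard, ``Sequential counterfactual risk minimization,'' \emph{ICML}, 2023.
\bibitem{girard} S. Girard, A. Bibaut, J.-J. Vie, A. Gretton, N. Kallus, and H. Zenati, ``Fast best-in-class regret for contextual bandits,'' arXiv:2510.15483.
\bibitem{pf21} H. Park and M. K. S. Faradonbeh, ``Analysis of Thompson sampling for partially observable contextual multi-armed bandits,'' arXiv:2110.12175.
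\bibitem{pf24} H. Park and M. K. S. Faradonbeh, ``Thompson sampling in partially observable contextual bandits,'' arXiv:2402.10289.
\bibitem{yun} S.-Y. Yun, J. H. Nam, S. Mo, and J. Shin, ``Contextual multi-armed bandits under feature uncertainty,'' arXiv:1703.01347, 2017 version.
\bibitem{han} A. K. Han, ``Non-parametric analysis of a generalized regression model,'' \emph{J. Econometrics}, 1987.
\bibitem{cs} C. Cavanagh and R. Sherman, ``Rank estimators for monotonic index models,'' \emph{J. Econometrics}, 1998.
\bibitem{clv} S. Cl\'emen\c{c}on, G. Lugosi, and N. Vayatis, ``Ranking and empirical minimization of U-statistics,'' \emph{Annals of Statistics}, 2008.
\bibitem{audibert} J.-Y. Audibert, ``Progressive mixture rules are deviation suboptimal,'' \emph{NeurIPS}, 2007.
\bibitem{kkms} A. Kalai, A. Klivans, Y. Mansour, and R. Servedio, ``Agnostically learning halfspaces,'' \emph{SIAM J. Computing}, 2008.
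\bibitem{co} A. Cutkosky and F. Orabona, ``Black-box reductions for parameter-free online learning in Banach spaces,'' \emph{COLT}, 2018.
\bibitem{hs} D. Hsu and S. Sabato, ``Loss minimization and parameter estimation with heavy tails,'' \emph{JMLR}, 2016.
\bibitem{dkr} I. Diakonikolas, D. Kane, and L. Ren, ``Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals,'' \emph{ICML}, 2023.
\bibitem{gl} R. Gill and B. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, 1995.
\bibitem{njls} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optimization}, 2009.
\end{thebibliography}

\section*{Appendix}

\subsection*{Derivation of planar bounds}

All estimates below involve two-dimensional projections, which is why their constants do not depend on $d$. Fix $B\in\R^{2\times d}$ with orthonormal rows, and let $Y=By$ and $W=Bw$. The density of $Y$ is $f(Y)=(2\pi)^{-1}\E_We^{-\|Y-W\|^2/2}$, where $\E_W$ integrates over an independent copy of $W$. We have
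\begin{equation}\label{eq:f}
ce^{-\|Y\|^2}\le f(Y)\le Ce^{-c\|Y\|^2}.
\end{equation}
The lower bound is Jensen's inequality. The upper bound follows from (A1) by splitting on $\|W\|\le\|Y\|/2$.

Let $u_\alpha=(\cos\alpha,\sin\alpha)$, $v_\alpha=(-\sin\alpha,\cos\alpha)$, $Z_\alpha=u_\alpha^\top Y$ and $X_\alpha=v_\alpha^\top Y$. Write $F_\alpha$ and $f_\alpha$ for the distribution function and density of $Z_\alpha$. The Gaussian noise gives $f_\alpha\le1$. Define
\[
U_\alpha(Y)=F_\alpha(Z_\alpha)=\E_W\Phi(u_\alpha^\top(Y-W)),\qquad p_\alpha=NU_\alpha^{N-1}.
\]
By \eqref{eq:V}, $V(B^\top u_\alpha)=\E[rp_\alpha(Y)]$. Differentiation gives $\partial_\alpha U_\alpha=\E_W[\phi(u_\alpha^\top(Y-W))\,v_\alpha^\top(Y-W)]$, that is,
\begin{equation}\label{eq:dU}
\partial_\alpha U_\alpha(Y)=\int_\R s\,f(Y-sv_\alpha)\,ds=f_\alpha(Z_\alpha)\big(X_\alpha-\E[X_\alpha|Z_\alpha]\big).
\end{equation}
The derivatives of $\Phi$ are bounded. So for $j\le2$, both $\partial_\alpha^jU_\alpha$ and its gradient in $Y$ are bounded by $C(1+\|Y\|)^j$. By the product rule,
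\begin{equation}\label{eq:p}
|\partial_\alpha^jp_\alpha(Y)|+\|\nabla_Y\partial_\alpha^jp_\alpha(Y)\|\le C(1+\|Y\|^2),\qquad j=0,1,2.
\end{equation}

\subsection*{Proof of Lemma~\ref{lem:smooth}}

By \eqref{eq:V}, $V(\theta)=N\E[r\prod_{l=2}^N\Phi(\overrightarrow\theta^\top(y-w_l))]$, where the $w_l$ are independent copies of $w$. For $\|\theta\|\ge1/2$, the first two derivatives of $\overrightarrow\theta$ in any unit direction are vectors of bounded norm. The corresponding derivatives of the product are therefore bounded by quadratic expressions in one-dimensional projections of the $y-w_l$. These have bounded moments by (A1). Dominated convergence and the Cauchy--Schwarz inequality give the claim. \qed

\subsection*{Proof of Lemma~\ref{lem:grad}}

Let $\theta'$ make an angle $\delta$ with $\theta$. We show that, for $\delta$ below a constant depending on $N$ and $\kappa$,
\begin{equation}\label{eq:mse}
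\E\big[\widehat V(\theta')-\widehat V(\theta)-V(\theta')+V(\theta)\big]^2\le C(\delta^2/m+1/m^2).
\end{equation}
This suffices. For $\theta'=\theta+e_i/\sqrt m$ and $m\ge4$, we have $\delta\le2/\sqrt m$. By Lemma~\ref{lem:smooth}, $\sqrt m(V(\theta')-V(\theta))$ is within $H/\sqrt m$ of $\partial_iV(\theta)$. So each coordinate of $\widehat G$ has mean squared error at most $C/m$.

Work in a plane in which $\theta$ and $\theta'$ have directions $u_0$ and $u_\delta$.

\emph{Step 1: ratios of ranks.} The function $I=\phi\circ\Phi^{-1}$ is concave, since $I''=-1/I$. Hence
\[
f_\alpha(z)=\E_WI(\Phi(z-u_\alpha^\top W))\le I(F_\alpha(z)).
\]
The variable $\zeta=\Phi^{-1}(U_\alpha(Y))$ is standard normal, and $\phi(\zeta)/\Phi(\zeta)\le1+|\zeta|$. So \eqref{eq:dU} gives
\[
|\partial_\alpha\log U_\alpha|\le(1+|\zeta|)\,\big|X_\alpha-\E[X_\alpha|Z_\alpha]\big|.
\]
Both factors are sub-Gaussian. Thus $\Lambda=\int_0^\delta|\partial_\alpha\log U_\alpha|\,d\alpha$ satisfies $\|\Lambda\|_p\le Cp\delta$ for $p\ge1$. Put $\Gamma=e^{(N-1)\Lambda}-1$. For small $\delta$,
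\begin{equation}\label{eq:Gamma}
|U_\delta^{N-1}-U_0^{N-1}|\le U_0^{N-1}\Gamma,\qquad\|\Gamma\|_4\le\sum_{j\ge1}\frac{(Cj\delta)^j}{j!}\le C\delta.
\end{equation}

\emph{Step 2: estimated denominators.} Fix $Y$, and write $U=U_0(Y)$ and $M=(m+1)U$. The counts $n_l'(\theta,y)$ are independent $\mathrm{Binomial}(m,U)$ variables. For such a variable $n$,
\[
\E\frac M{n+1}=1-(1-U)^{m+1}\ge1-\frac1M,\qquad\E\frac1{(n+1)\cdots(n+j)}\le M^{-j}.
\]
Also,
\[
\frac1{(n+1)^2}\le\frac1{(n+1)(n+2)}\min\Big\{2,\ 1+\frac3{n+3}\Big\}.
\]
So $\rho_l=M/(1+n_l')$ has $\E\rho_l^2\le2$ and $\E(\rho_l-1)^2\le5/M$. By independence and telescoping, $\rho(Y)=\prod_{l=2}^N\rho_l$ satisfies, for each fixed $Y$,
\begin{equation}\label{eq:rho}
\|\rho(Y)\|_2\le C,\qquad\|\rho(Y)-1\|_2\le C(mU_0(Y))^{-1/2}.
\end{equation}

\emph{Step 3: conditional mean.} Let
\[
k(Y;Y_2,\dots,Y_N)=\prod_{l=2}^N\one\{u_\delta^\top Y_l<u_\delta^\top Y\}-\prod_{l=2}^N\one\{u_0^\top Y_l<u_0^\top Y\}.
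\]
Its mean given $Y$ is $\bar k=U_\delta^{N-1}-U_0^{N-1}$. Condition on the last third of the batch. Then $\widehat V(\theta')-\widehat V(\theta)$ is the average of
\[
h=r\rho(Y)\,k/U_0(Y)^{N-1}
\]
over all $m^N$ tuples from $N$ independent samples. The first sample has law $NU_0^{N-1}dP$, and the others are unselected outputs. The conditional mean is $N\E_P[r\rho\bar k]$, while $V(\theta')-V(\theta)=N\E_P[r\bar k]$. By Minkowski's inequality, \eqref{eq:Gamma} and \eqref{eq:rho}, the difference has $L^2$ norm at most
\[
Cm^{-1/2}\,\E_P\big[|r|\,U_0^{N-3/2}\,\Gamma\big]\le C\delta m^{-1/2}.
\]

\emph{Step 4: conditional variance.} Let $h_i$ be the conditional mean of $h$ given its $i$th argument. In the orthogonal (Hoeffding) decomposition of $h$, averaging divides the variance of a component with $j$ arguments by $m^j$. So the expected conditional variance is at most $m^{-1}\sum_i\E h_i^2+m^{-2}\E h^2$.

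We have $|h_1|\le|r|\rho\Gamma$ and $\E[k^2|Y]\le U_\delta^{N-1}+U_0^{N-1}\le(2+\Gamma)U_0^{N-1}$. Therefore
\[
\E h_1^2\le C\,\E_P[r^2\Gamma^2]\le C\delta^2,\qquad\E h^2\le C\,\E_P[r^2(2+\Gamma)]\le C.
\]

For $i\ge2$, let $\chi(Y,Y')$ indicate that $u_0$ and $u_\delta$ order $Y$ and $Y'$ differently. For fixed $Y'$, put $Q(Y')=\E_P[|r|\chi(Y,Y')]$. We have $h_i=N\E_P[r\rho k\,|\,Y_i]$ and $|k|\le\sum_l\chi(Y,Y_l)$. Minkowski's inequality and \eqref{eq:rho} give $\|h_i\|_2\le C\|Q\|_2$.

Up to a null set, $\chi(Y,Y')=1$ exactly when $Y=Y'+sv_\alpha$ with $s\in\R$ and $0<\alpha<\delta$. In polar coordinates around $Y'$,
\[
Q(Y')=\int_0^\delta f_\alpha(u_\alpha^\top Y')\;\E_P\big[\,|r|\,|X_\alpha-v_\alpha^\top Y'|\ \big|\ Z_\alpha=u_\alpha^\top Y'\big]\,d\alpha.
\]
Now $f_\alpha\le1$, and $Y'$ has the law of $Y$. The inequalities of Jensen and H\"older give $\|Q\|_2\le2\delta\|r\|_4\sup_\alpha\|X_\alpha\|_4\le C\delta$. This proves \eqref{eq:mse}. \qed

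\subsection*{Proof of Lemma~\ref{lem:dich}}

In this proof no constant depends on $\tau$, which is chosen last. Let $\vartheta$ be a unit maximizer of $V$. Take any $B$ with first row $\vartheta^\top$, and write $Z=Z_0=\vartheta^\top y$ and $J(\alpha)=\E[rp_\alpha(Y)]$. Then $J(0)=V_*$ and $J'(0)=0$.

\emph{Step 1: averaging over cells.} Let $g(Y)$ be the conditional mean of $r$ given the cell of $Y$, so that $\|g\|_4\le1$. Call $h:\R^2\to\R$ a \emph{test function} if $|h|+\|\nabla h\|\le1+\|Y\|^2$. On each square, let $\bar h$ be the value of $h$ at the center, and let $\bar h=0$ on the outer cell. Since $\tau\|Y\|\ge1$ on the outer cell, $|h-\bar h|\le C\tau(1+\|Y\|^3)$ everywhere. Hence
\begin{equation}\label{eq:cell}
|\E[(r-g)h]|=|\E[(r-g)(h-\bar h)]|\le C\tau.
\end{equation}
The table rule that orders the cells by $g$ has value $\E\max_ig(Y_i)$, because the arms are independent. Let $a$ be the arm with the largest first coordinate, so that $\E g(Y_a)=\E[gp_0]$. Regularity, \eqref{eq:p} and \eqref{eq:cell} give
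\begin{equation}\label{eq:gain}
\E\big[\max_ig(Y_i)-g(Y_a)\big]\le\Vtab-V_*+C\tau\le C\tau.
\end{equation}

\emph{Step 2: monotone rearrangement.} Since $Z$ has a density, there is a bounded nondecreasing function $\psi$ such that $\psi(Z)$ has the law of $g(Y)$. For each $s$, the sets $G_s=\{g(Y)>s\}$ and $H_s=\{\psi(Z)>s\}$ have equal probability. Put
\[
\omega(s)=\PP(G_s\setminus H_s)=\PP(H_s\setminus G_s).
\]
If arm 1 lies in $H_s\setminus G_s$ and all other arms lie in $G_s\setminus H_s$, then $a=1$ and $g(Y_a)\le s<\max_ig(Y_i)$. This event has probability $\omega(s)^N$. Integrating over $s$ and using \eqref{eq:gain}, we get $\int\omega^N\le C\tau$.

Markov's inequality gives $\omega(s)\le\min\{1,s^{-4}\}$, so $\int\omega^{N/(2N-1)}\le\int\omega^{1/2}\le4$. By H\"older's inequality,
\[
\|g-\psi(Z)\|_1=2\int\omega\le2\Big(\int\omega^N\Big)^{\frac1{2N}}\Big(\int\omega^{\frac N{2N-1}}\Big)^{\frac{2N-1}{2N}}\le C\tau^{1/(2N)}.
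\]
Interpolation with $\|g-\psi(Z)\|_4\le2$ gives $\|g-\psi(Z)\|_2\le C\tau^{1/(6N)}$. With \eqref{eq:cell}, this shows that $|\E[(r-\psi(Z))h]|\le C\tau^{1/(6N)}$ for all test functions.

Let $J_\psi(\alpha)=\E[\psi(Z)p_\alpha(Y)]$. Note that $\E\psi(Z)=\E r$. By \eqref{eq:p}, for some $\eta=C\tau^{1/(6N)}$,
\begin{equation}\label{eq:close}
|V_*-J_\psi(0)|\le\eta,\qquad\sup_\alpha|J''(\alpha)-J_\psi''(\alpha)|\le\eta,\qquad|\vartheta^\top b-\mathrm{Cov}(\psi(Z),Z)|\le\eta.
\end{equation}

\emph{Step 3: $\psi$ increases on a bounded interval.} Require $\eta\le\gamma/2$. Let $Z^1,\dots,Z^N$ be independent copies of $Z$. By (A3) and \eqref{eq:close}, for every $R>0$,
\[
\gamma/2\le\E\big[\psi(\max_iZ^i)-\psi(Z^1)\big]\le\psi(R)-\psi(-R)+2N\,\PP(|Z|>R)^{1/2}.
\]
So there is $R=R(N,\kappa,\gamma)\ge1$ with $\psi(R)-\psi(-R)\ge\gamma/4$. It follows from \eqref{eq:f} that
\[
\mathrm{Cov}(\psi(Z),Z)=\tfrac12\E\big[(\psi(Z^1)-\psi(Z^2))(Z^1-Z^2)\big]\ge\tfrac{\gamma R}2\,\PP(Z>R)\,\PP(Z<-R)\ge(4+\kappa)\beta
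\]
for a constant $\beta=\beta(N,\kappa,\gamma)\in(0,1/2]$. This defines $\beta$.

\emph{Step 4: curvature.} By \eqref{eq:dU},
\[
J_\psi'(\alpha)=N(N-1)\int_\R\int_{\R^2}\psi(Z)\,U_\alpha(Y)^{N-2}\,s\,f(Y)f(Y-sv_\alpha)\,dY\,ds.
\]
In the part $s<0$, substitute $(Y,s)\mapsto(Y-sv_\alpha,-s)$, which preserves $U_\alpha$. The result is
\[
-J_\psi'(\alpha)=N(N-1)\int_0^\infty\!\!\int_{\R^2}\big[\psi(Z+s\sin\alpha)-\psi(Z)\big]\,U_\alpha(Y)^{N-2}\,s\,f(Y)f(Y-sv_\alpha)\,dY\,ds.
\]
In particular $J_\psi'(0)=0$. For $0\le\alpha\le\pi$ the integrand is nonnegative. Restrict it to $s\in[1,2]$ and $Y\in[-R-1,R]\times[0,1]$. There all factors after the bracket are bounded below, by \eqref{eq:f}. Monotonicity of $\psi$ gives
\[
\int_{-R-1}^R[\psi(z+s\sin\alpha)-\psi(z)]\,dz\ge\int_{-R-1}^R[\psi(z+\sin\alpha)-\psi(z)]\,dz\ge(\psi(R)-\psi(-R))\sin\alpha.
\]
Thus $-J_\psi'(\alpha)\ge2c_1\sin\alpha$ on $[0,\pi]$, for some $c_1=c_1(N,\kappa,\gamma)\in(0,1)$.

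Let $\bar\alpha=2\arccos\beta<\pi$. Now choose $\tau$, with $1/\tau$ an integer, so small that
\[
\eta\le\min\{\gamma/2,\ \beta,\ c_1\sin\bar\alpha/\bar\alpha\}.
\]
Since $J'(0)=J_\psi'(0)=0$, \eqref{eq:close} gives $|J'(\alpha)-J_\psi'(\alpha)|\le\eta\alpha$. As $\sin\alpha/\alpha$ decreases on $(0,\pi)$, we obtain
\begin{equation}\label{eq:curv}
-J'(\alpha)\ge c_1\sin\alpha\quad(0\le\alpha\le\bar\alpha),\qquad\qquad\vartheta^\top b\ge(3+\kappa)\beta.
\end{equation}
This holds for every plane through $\vartheta$.

\emph{Step 5: the set $\Theta$.} By (A1) and (A2), $\|b\|\le1+\kappa$. So $\|\widehat b\|\le2+\kappa$ and $\vartheta^\top\widehat b\ge(2+\kappa)\beta$, which gives $\vartheta^\top\theta_0\ge\beta$. Hence $\theta_*=\vartheta/(\vartheta^\top\theta_0)$ belongs to $\Theta$.

Every point of $\Theta$ is within angle $\arccos\beta$ of $\theta_0$. So any $\theta\in\Theta$ makes an angle $\alpha\le\bar\alpha$ with $\theta_*$. Apply \eqref{eq:curv} in their plane. Since $V$ is invariant under positive scaling,
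\[
\nabla V(\theta)^\top(\theta_*-\theta)=-J'(\alpha)\,\frac{\|\theta_*\|}{\|\theta\|}\sin\alpha\ge c_1\beta\sin^2\alpha.
\]
The line through $\theta$ and $\theta_*$ has distance at least one from the origin. Computing the area of the triangle $0,\theta,\theta_*$ in two ways gives $\|\theta-\theta_*\|\le\|\theta\|\|\theta_*\|\sin\alpha\le\beta^{-2}\sin\alpha$. The lemma holds with $c_0=c_1\beta^5$. \qed

\subsection*{Proof of Lemma~\ref{lem:search}}

Here $\tau$ is fixed, so the number of orderings of the cells is a constant.

(a) Let $\|B-B'\|\le s^2\le1$. The points $By$ and $B'y$ lie in different cells only if $By$ is within $s$ of a cell boundary or $\|(B-B')y\|>s$. By \eqref{eq:f} and Markov's inequality, this has probability at most $Cs$. So for a fixed ordering, the values of the two table rules differ by at most $C\sqrt s$. Choose a constant $s$ that makes this at most $\epsilon/2$. The matrices $B$ have an $s^2$-net of size $e^{Cd}$, which can be listed in $e^{Cd}$ operations. Estimate the values of all table rules on the net within $\epsilon/4$, and return the best.

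(b) A table rule has the form $\pi=\pi_0(By_1,\dots,By_N)$, where $\pi_0:\R^{2N}\to\mathcal S$ belongs to a finite list independent of $d$. By \eqref{eq:f}, the law of $(By_1,\dots,By_N)$ is at most $C$ times a fixed Gaussian measure. Polynomials are dense in $L^2$ of that measure. Hence each $\pi_0$ has a polynomial approximation $q_0$, independent of $d$, $B$ and $P$, with
\[
\E\|\pi-q_0(By_1,\dots,By_N)\|^2\le(\epsilon/(8N))^2.
\]
As a map of the $Nd$ output coordinates, this approximation is a polynomial of degree at most $C$. The entries of $B$ are bounded by one, so its coefficient vector lies in a known ball $\mathcal Q$ of dimension and radius at most $d^C$.

For a polynomial map $q$ with coefficients in $\mathcal Q$, define the concave objective
\[
\Psi(q)=\E\Big[\sum_ir_iq_i-\mathrm{dist}(q,\mathcal S)\sum_i|r_i|\Big].
\]
Then $\Psi(q)\le V(\mathrm{Proj}_{\mathcal S}\,q)$. Also $\Psi(q)\ge V(\pi)-2N(\E\|q-\pi\|^2)^{1/2}$ for every rule $\pi$. Therefore $\max_{\mathcal Q}\Psi\ge\Vtab-\epsilon/4$.

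In a random round, $N(r_aq_a-|r_a|\,\mathrm{dist}(q,\mathcal S))$ is an unbiased estimate of $\Psi(q)$. It is concave in the coefficients, and by (A1) and (A2) its supergradients have second moment at most $d^C$. On a set of diameter $D$, with second moments at most $M^2$, the averaged projected stochastic gradient method has expected suboptimality at most $DM/\sqrt n$ after $n$ steps~\cite{njls}. By Markov's inequality, $d^C$ rounds give $q$ with $\Psi(q)\ge\Vtab-\epsilon/2$, with probability at least $1-1/e$.

Repeat this $L+1$ times. Estimate the values of the rules $\mathrm{Proj}_{\mathcal S}\,q$ within $\epsilon/4$, with failure probability $e^{-L-1}$, and return the best. The total failure probability is at most $2e^{-L-1}\le e^{-L}$. \qed

\subsection*{Proof of Corollary~\ref{cor}}

Write $\gamma_P=V_*-\E r$, and first let $T$ be known. In stage $j=1,2,\dots$, use random rounds to estimate $\gamma_P$ within $2^{-j}$, with failure probability $2^{-j}e^{-L}$. By Lemma~\ref{lem:smooth}, a net of the sphere suffices, and the stage takes $C_jdL$ rounds with $C_j=C_j(N,\kappa)$. As soon as an estimate is at least $2^{1-j}$, run Algorithm~\ref{alg} with $\gamma=2^{-j}$ for the remaining time.

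Failures contribute at most $2NTe^{-L}\le2Nd$. Otherwise, Algorithm~\ref{alg} is started only when $\gamma_P\ge2^{-j}$. If $\gamma_P>0$, it is started no later than the first $j$ with $3\cdot2^{-j}\le\gamma_P$, and Theorem~\ref{thm:main} applies. If $\gamma_P\le0$, it is never started, and random rounds have nonpositive regret.

These bounds hold for $\sum_t\E(V_*-V(\pi_t))_+$, so they remain valid if a run is stopped early. For unknown $T$, use successive runs of lengths $2^{2^i}d$, $i=0,1,\dots$. Run $i$ costs at most $Cd\,2^i$, and the runs started by time $T$ cost at most $Cd\log(2+T/d)$ in total. For $T<d$, use the bound $2NT$. \qed

\end{document}
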